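\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\Pbar}{\overline{\mathcal P}}

\begin{document}

\title{Sharp regularity of the normalization operator in deformed exponential models with linear growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the Banach spaces of integrable random variables on which the normalization operator of a deformed exponential model with linear growth is smooth. Assume that the derivatives of orders $1$ to $k+1$ of the deformed exponential are continuous and bounded. Then the operator is of class $C^k$ for every reference density exactly when the $k$-th powers of the unit ball are uniformly integrable. A truncated moment of the unit ball determines the modulus of continuity of the $k$-th derivative. On spaces stable under truncation it is enough to test the constant density. On general spaces it is not: for the exponential of N.J.~Newton we construct a statistic with infinite sixth moment whose normalizing function is infinitely differentiable.
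\end{abstract}

\section{Introduction}

Let $\mathcal P$ be the set of strictly positive densities on a probability space $(\mathbb X,\mathcal X,\mu)$. A non-parametric deformed exponential model represents densities in the form
\begin{equation*}
q=\exp_A(u-K_p(u)+\log_Ap)\ ,
\end{equation*}
where $p\in\mathcal P$ is a reference density, $\exp_A$ is a deformed exponential in the sense of J.~Naudts \cite{naudts}, and $u$ ranges over a Banach space $V$ of random variables, cf.\ \cite{vigelis}. The gradient of the normalization operator $K_p$ is the escort density, and its Hessian provides a metric. The geometry available on the model therefore depends on the number of derivatives that $K_p$ has on $V$.

When $\exp_A$ has linear growth, as proposed by N.J.~Newton \cite{newton12}, the operator $K_p$ is finite on all of $L^1(\mu)$, so there is much freedom in the choice of $V$. L.~Montrucchio and G.~Pistone \cite[Props.~4 and~5]{MP} treat a general class of such exponentials. They prove that $K_p$ is Gateaux differentiable on $L^1(\mu)$ and of class $C^1$ on $L^\alpha(\mu)$ for $\alpha\ge2$.

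More is known for the exponential of N.J.~Newton. On $L^\alpha(\mu)$, $2\le\alpha<\infty$, the operator $K_1$ is of class $C^{\lceil\alpha\rceil-1}$, see \cite[Prop.~4.1]{newton16} and its proof. On Sobolev spaces of exponent $\alpha$ with a Gaussian or similar weight, a logarithmic Sobolev embedding raises the order to $\lfloor\alpha\rfloor$, see \cite[Lemma~4]{newton19}. All these results are sufficient conditions on particular spaces.

Here we give necessary and sufficient conditions on an arbitrary Banach space $V$ continuously embedded in $L^1(\mu)$. At order $k$ we assume that the derivatives of $\exp_A$ of orders $1,\dots,k+1$ are continuous and bounded. For $k=1$ this adds nothing to the assumptions of \cite{MP}. Our main result, Prop.~\ref{prop:main}, implies that all the operators $K_p$, $p\in\mathcal P$, are
\begin{itemize}
\item of class $C^k$ on $V$ if, and only if, $\{|h|^k:\norm h_V\le1\}$ is uniformly integrable;
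\item locally of class $C^{k,\theta}$, $0<\theta<1$, if, and only if, $V$ is contained in the weak Lebesgue space $L^{k+\theta,\infty}(\mu)$;
\item locally of class $C^{k,1}$ if, and only if, $V\subset L^{k+1}(\mu)$.
\end{itemize}
General moduli of continuity are covered as well. When the condition on $V$ fails, the regularity fails for every $p$ outside a meagre set. It fails for $p=1$ if $V$ is stable under truncation. It fails for every $p$ and on every non-empty open set if $V$ is rearrangement invariant and $\mu$ is non-atomic.

These statements resemble the classical relations between the tails of a law and the smoothness of its characteristic function, see E.J.G.~Pitman \cite{pitman} and R.P.~Boas \cite{boas}. There is, however, an important difference. For the exponential of N.J.~Newton, $t\mapsto K_1(th)$ can be of class $C^\infty$ although $h\notin L^6(\mu)$, so the exceptional set of densities cannot be removed. We trace this to the real zeros of a Mellin transform. A related obstruction occurs in inverse problems for regular variation, see M.~Jacobsen, T.~Mikosch, J.~Rosi\'nski and G.~Samorodnitsky \cite{JMRS}.

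Sec.~\ref{sec:setting} fixes the setting and introduces the tail modulus of a model space. The characterization is proved in Sec.~\ref{sec:derivatives} and applied to Lebesgue and Gauss-Sobolev spaces in Sec.~\ref{sec:spaces}. One-dimensional models and the example just mentioned are the subject of Sec.~\ref{sec:line}.

\section{Deformed exponential and model spaces}\label{sec:setting}

We work in the class of \cite{MP}. The function $A$ maps $]0,+\infty[$ onto a bounded interval $]0,a[$, is strictly increasing, and has a bounded continuous derivative. We put $\log_Ax=\int_1^xd\xi/A(\xi)$ and abbreviate its inverse as $\psi=\exp_A$. Then $\psi$ maps $\reals$ onto $]0,+\infty[$, $\psi(0)=1$, and $\psi'=A\circ\psi$ increases strictly from $0$ to $a$. In particular $\psi$ is strictly convex, is $a$-Lipschitz, and is not a polynomial.

For an integer $k\ge1$ we consider the condition
\begin{equation*}
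(A_k)\qquad \psi\in C^{k+1}(\reals)\ \text{ and }\ \psi',\dots,\psi^{(k+1)}\ \text{ are bounded.}
\end{equation*}
By the equation $\psi'=A\circ\psi$, it holds whenever $A$ has $k$ bounded continuous derivatives. Thus $(A_1)$ always holds.

\subsection{Examples}

The exponential of N.J.~Newton corresponds to $A(\xi)=\xi/(1+\xi)$, that is, to $\log_Ax=x-1+\log x$. The exponential $\psi(x)=x+\sqrt{1+x^2}$ of G.~Kaniadakis \cite{kaniadakis} corresponds to $A(\xi)=2\xi^2/(1+\xi^2)$. Both satisfy $(A_k)$ for every $k$.

The higher derivatives of $\psi$ change sign. In our lower bounds, the following observation takes the place of convexity.

\begin{proposition}\label{prop:point}
Assume $(A_k)$. There are $y\in\reals$, $\eta\in\{-1,1\}$ and $c_0>0$ such that
\begin{equation}\label{eq:point}
\eta\left(\psi^{(k)}(y+z)-\psi^{(k)}(y)\right)\ge c_0\min(1,z)\ ,\quad z\ge0\ .
\end{equation}
\end{proposition}

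\begin{proof}
If $k=1$, take $\eta=1$ and any $y$ with $\psi''(y)>0$.

Let $k\ge2$. If a function has finite limits at $\pm\infty$ and a Lipschitz derivative, that derivative vanishes at $\pm\infty$. Starting from $\psi'$, we find that $\psi'',\dots,\psi^{(k)}$ vanish at $\pm\infty$. Moreover $\psi^{(k)}$ takes a positive value. This is clear for $k=2$. For $k>2$, the function $\psi^{(k-1)}$ would otherwise be monotone with zero limits, and $\psi$ would be a polynomial.

By Sard's theorem, $\psi^{(k)}$ has a regular value $c$ with $0<c<\max\psi^{(k)}$. Let $y$ be the largest solution of $\psi^{(k)}(y)=c$. Then $\psi^{(k)}<c$ on $]y,+\infty[$ and $\psi^{(k+1)}(y)<0$. Take $\eta=-1$.

In both cases, the LHS of Eq.~\eqref{eq:point} divided by $\min(1,z)$ is continuous and positive on $]0,+\infty[$, with positive limits at both ends.
\end{proof}

\subsection{Normalization operator}

We shall need densities that vanish somewhere. Let $\Pbar$ be the set of all probability densities, with the distance of $L^1(\mu)$. It is complete, and
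\begin{equation*}
\mathcal P=\Big\{p\in\Pbar:\inf_{m\ge1}\int(1-mp)^+\,d\mu=0\Big\}
\end{equation*}
is a dense $G_\delta$ subset. Hence $\mathcal P$ is a Baire space. We agree that $\log_A0=-\infty$ and that $\psi$ and its derivatives vanish at $-\infty$. The escort density of $p$ is $\widetilde p=A(p)/\int A(p)\,d\mu$.

For a fixed $p\in\mathcal P$ the next facts are essentially those of \cite{MP}. We also need the dependence on $p$.

\begin{proposition}\label{prop:basic}
\begin{enumerate}
\item For $p\in\Pbar$ and $u\in L^1(\mu)$ there is a unique number $K_p(u)$ such that $q_p(u)=\psi(u-K_p(u)+\log_Ap)$ belongs to $\Pbar$. It depends continuously on $(p,u)$.
\item If $q=q_p(u)$ and $h\in L^1(\mu)$, then
\begin{equation}\label{eq:cocycle}
K_q(h)=K_p(u+h)-K_p(u)\ .
\end{equation}
\item $K_p(0)=0$ and $K_p(u)\ge\int u\widetilde p\,d\mu$.
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
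\item We have $|\psi(u-\kappa+\log_Ap)-p|\le a|u-\kappa|$. Hence $\int\psi(u-\kappa+\log_Ap)\,d\mu$ is finite and, by dominated convergence applied to this difference, continuous in $p$. It is $a$-Lipschitz in $u$ and in $\kappa$. As a function of $\kappa$ it decreases strictly from $+\infty$ to $0$. So it takes the value $1$ at a unique point, which depends continuously on $(p,u)$.
\item Use $\log_Aq=u-K_p(u)+\log_Ap$ and uniqueness.
\item The first claim is clear. For the second, integrate the convexity inequality $q_p(u)\ge p+A(p)(u-K_p(u))$. \qedhere
\end{enumerate}
\end{proof}

\subsection{Tail modulus}

A \emph{model space} is a Banach space $V\ne\{0\}$ continuously embedded in $L^1(\mu)$. We write $\norm\cdot$ for its norm and $B$ for its closed unit ball. Derivatives on $V$ are in the sense of Fr\'echet. By Markov's inequality,
\begin{equation}\label{eq:markov}
\lim_{M\to\infty}\sup_{h\in B}\mu\{|h|>M\}=0\ .
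\end{equation}

We call $V$ \emph{stable under truncation} if there is a constant $c$ such that $\min(h^+,M)\in V$ and $\norm{\min(h^+,M)}\le c\norm h$ for all $h\in V$ and $M>0$. Banach function spaces and first-order Sobolev spaces have this property. We call $V$ \emph{rearrangement invariant} if the conditions $h\in V$ and $\mu\{|g|>x\}\le\mu\{|h|>x\}$ for all $x$ imply $g\in V$ and $\norm g\le\norm h$.

The \emph{tail modulus} of order $k$ of $V$ is
\begin{equation*}
\omega_k(t)=\sup_{h\in B}\int|h|^k\min(1,t|h|)\,d\mu\in[0,+\infty]\ ,\quad t\ge0\ .
\end{equation*}
It is non-decreasing, positive for $t>0$, and satisfies $\omega_k(Lt)\le L\omega_k(t)$ for $L\ge1$. Consequently $\omega_k(t)\ge\min(1,t)\,\omega_k(1)$ for $t>0$.

Recall that $L^{s,\infty}(\mu)$ consists of the $h$ with $\sup_{x>0}x^s\mu\{|h|>x\}<\infty$. For $s>1$ it is a Banach space under an equivalent norm.

\begin{proposition}\label{prop:tail}
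As $t\downarrow0$:
\begin{enumerate}
\item $\omega_k(t)\to0$ if, and only if, $\{|h|^k:h\in B\}$ is uniformly integrable, i.e., $\sup_{h\in B}\int_{|h|>M}|h|^k\,d\mu\to0$ as $M\to\infty$.
\item For $0<\theta<1$, $\omega_k(t)=O(t^\theta)$ if, and only if, $V\subset L^{k+\theta,\infty}(\mu)$.
\item $\omega_k(t)=O(t)$ if, and only if, $V\subset L^{k+1}(\mu)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The inclusions are automatically continuous, by the closed graph theorem.
\begin{enumerate}
\item For all $t,M>0$,
\begin{equation*}
\int_{|h|>1/t}|h|^k\,d\mu\le\int|h|^k\min(1,t|h|)\,d\mu\le tM^{k+1}+\int_{|h|>M}|h|^k\,d\mu\ .
\end{equation*}
\item For $h\in B$ we have $\mu\{|h|>1/t\}\le t^k\omega_k(t)$, which gives one implication. If $\mu\{|h|>x\}\le Cx^{-k-\theta}$ on $B$, integration over the level sets gives
\begin{equation*}
\omega_k(t)\le C(k+1)\int_0^\infty x^{-1-\theta}\min(1,tx)\,dx=\frac{C(k+1)}{\theta(1-\theta)}\,t^\theta\ .
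\end{equation*}
\item By monotone convergence, $\lim_{t\downarrow0}\omega_k(t)/t=\sup_{h\in B}\int|h|^{k+1}\,d\mu$. \qedhere
\end{enumerate}
\end{proof}

\section{Derivatives of the normalization operator $K_p$}\label{sec:derivatives}

In this section $V$ is a model space and $k\ge1$ is fixed.

\subsection{Upper bound}

We combine Taylor's formula with the implicit function theorem, as in \cite{newton16,MP}. The tail modulus replaces the H\"older inequality used there.

\begin{proposition}\label{prop:upper}
Assume $(A_k)$ and $\omega_k(0+)=0$. For every $p\in\Pbar$, the operator $K_p$ is of class $C^k$ on $V$. For every ball $U\subset V$ there is a constant $C$ such that
\begin{equation*}
\norm{d^kK_p(u)-d^kK_p(v)}\le C\,\omega_k(\norm{u-v})\ ,\quad u,v\in U\ .
\end{equation*}
\end{proposition}

\begin{proof}
Under the assumption, $\omega_k$ is finite everywhere and $B$ is bounded in $L^k(\mu)$. Give $V\times\reals$ the maximum norm. Inside integrals, an element $g=(h,\kappa)$ will stand for the random variable $h-\kappa$.

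Let $1\le j\le k$, let $g_i=(h_i,\kappa_i)$, $0\le i\le j$, have norm at most $1$, and put $H=\max(1,|h_0|,\dots,|h_j|)$. Since $|g_i|\le2H$, the integrals $\int|g_1\cdots g_j|\,d\mu$ are uniformly bounded, and
\begin{multline}\label{eq:multi}
\int|g_1\cdots g_j|\min(1,t|g_0|)\,d\mu\le2^{k+1}\int H^k\min(1,tH)\,d\mu\\
\le2^{k+1}\big(\min(1,t)+(k+1)\omega_k(t)\big)\le C\omega_k(t)\ .
\end{multline}
By $(A_k)$ we have, uniformly in $b$,
\begin{gather*}
|\psi^{(j)}(b+x)-\psi^{(j)}(b)|\le C\min(1,|x|)\ ,\\
|\psi^{(j-1)}(b+x)-\psi^{(j-1)}(b)-\psi^{(j)}(b)x|\le C|x|\min(1,|x|)\ .
\end{gather*}
Together with Eq.~\eqref{eq:multi}, this shows that $F(z)=\int\psi(z+\log_Ap)\,d\mu$ is of class $C^k$ on $V\times\reals$. Its derivatives
\begin{equation*}
d^jF(z)[g_1,\dots,g_j]=\int\psi^{(j)}(z+\log_Ap)\,g_1\cdots g_j\,d\mu\ ,\quad1\le j\le k\ ,
\end{equation*}
are bounded and satisfy $\norm{d^jF(z)-d^jF(z')}\le C\omega_k(\norm{z-z'})$. At the point $(u,K_p(u))$ we have $\partial_\kappa F=-Z(u)$, where $Z(u)=\int A(q_p(u))\,d\mu>0$. By the implicit function theorem, $K_p$ is of class $C^k$.

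Next we bound $Z$ from below on $U$. By Prop.~\ref{prop:basic}.3, $K_p\ge-C$ on $U$, so $q_p(u)\le p+a(|u|+C)$. The densities $q=q_p(u)$, $u\in U$, are therefore uniformly integrable. As $\int_{q>1/2}q\,d\mu\ge1/2$, there is $c>0$ with $\mu\{q>1/2\}\ge c$ for all of them. Hence $Z\ge cA(1/2)$ on $U$. In particular $dK_p$ is bounded and $K_p$ is Lipschitz on $U$.

Finally, differentiate $j$ times the identity $F(u,K_p(u))=1$. This expresses $d^jK_p(u)$ as $1/Z(u)$ times a finite sum of multilinear expressions in $d^iF(u,K_p(u))$, $1\le i\le j$, and $d^lK_p(u)$, $1\le l<j$. By induction on $j\le k$, all these factors are bounded on $U$ and have modulus of continuity $C\omega_k$. The same then holds for $d^jK_p$.
\end{proof}

\subsection{Lower bound}

Two difficulties arise in the converse. The contributions of different parts of the sample space to a Taylor remainder may cancel, and the normalization enters non-linearly. We deal with both by using densities equal to $\psi(y)$ where the direction of differentiation is large. From now on $y,\eta,c_0$ are those of Prop.~\ref{prop:point}.

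Let $N\ge1$ and let $r\colon]0,1]\to]0,+\infty[$ be non-decreasing, possibly constant. We denote by $\mathcal E(N,r)$ the set of real functions $f$ for which there is a polynomial $P$ of degree at most $k$, with $P(0)=0$ and coefficients in $[-N,N]$, such that
\begin{equation*}
|f(t)-P(t)|\le t^kr(t)\ ,\quad0<t\le1/N\ .
\end{equation*}
The coefficients range over a compact set, so $\mathcal E(N,r)$ is closed under pointwise convergence.

An \emph{$M$-test} is a triple $(q,g,E)\in\Pbar\times L^1(\mu)\times\mathcal X$ such that
\begin{itemize}
\item on $E$, we have $q=\psi(y)$, $g>M$, and $g$ is bounded;
\item on $\{q>0\}\setminus E$, we have $|g|\le M$.
\end{itemize}

\begin{proposition}\label{prop:test}
Assume $(A_k)$ and put $C_0=8a(k+1)!/c_0$. For every $N\ge1$ there is $M_0$, and for every $M\ge M_0$ there is $C_1=C_1(A,k,N,M)$, with the following property. If $(q,g,E)$ is an $M$-test and $t\mapsto K_q(tg)$ belongs to $\mathcal E(N,r)$, then
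\begin{equation*}
\int_Eg^k\min(1,tg)\,d\mu\le C_0r(t)+C_1t\ ,\quad0<t\le1/N\ .
\end{equation*}
\end{proposition}

\begin{proof}
Let $P$ be the polynomial associated with $t\mapsto K_q(tg)$. For a function $\phi$ of class $C^k$, write
\begin{equation*}
\mathcal R\phi(t)=\int_0^t\frac{(t-\tau)^{k-1}}{(k-1)!}\left(\phi^{(k)}(\tau)-\phi^{(k)}(0)\right)d\tau
\end{equation*}
for the remainder of its Taylor polynomial of degree $k$ at $0$. Put
\begin{equation*}
\phi_{b,x}(t)=\psi(b+tx-P(t))\ ,\qquad H(t)=\int\phi_{\log_Aq,\,g}(t)\,d\mu\ .
\end{equation*}
Since $g$ is bounded on $\{q>0\}$, we may differentiate $H$ under the integral $k+1$ times. Since $\psi$ is $a$-Lipschitz,
\begin{equation*}
|H(t)-1|\le a|K_q(tg)-P(t)|\le at^kr(t)\ .
\end{equation*}
The Taylor polynomial of $H$ is thus $1+\beta t^k$ with $|\beta|\le ar(0+)$, and
\begin{equation}\label{eq:RH}
\left|\int\mathcal R\phi_{\log_Aq,\,g}(t)\,d\mu\right|=|\mathcal RH(t)|\le2at^kr(t)\ ,\quad0<t\le1/N\ .
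\end{equation}
Outside $E$, either $q=0$ or $|g|\le M$. By $(A_k)$, the absolute value of the integrand there is at most $C(A,k,N,M)\,t^{k+1}$.

On $E$ we have to study $\phi=\phi_{y,x}$ with $x>M$. Put $z(t)=tx-P(t)$. For $x\ge2kN$ and $0\le t\le1$ we have $tx/2\le z(t)\le2tx$. The chain rule gives
\begin{equation*}
\phi^{(k)}(t)=x^k\psi^{(k)}(y+z(t))+\sum_{j=1}^k\psi^{(j)}(y+z(t))\,b_j(t,x)\ .
\end{equation*}
Each $b_j$ is a polynomial of degree at most $k-1$ in $x$, whose degree in $t$ and whose coefficients are bounded in terms of $k$ and $N$. Between $0$ and $t$, the sum over $j$ therefore changes by at most
\begin{equation*}
C'x^{k-1}\big(\min(1,tx)+t\big)\le2C'x^{k-1}\min(1,tx)\ ,
\end{equation*}
where $C'=C'(A,k,N)$. We apply Eq.~\eqref{eq:point} to the first term. For $x\ge M_0=\max(2kN,8C'/c_0)$ we obtain
\begin{equation*}
\eta\left(\phi^{(k)}(t)-\phi^{(k)}(0)\right)\ge\left(\frac{c_0}2x-2C'\right)x^{k-1}\min(1,tx)\ge\frac{c_0}4x^k\min(1,tx)\ .
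\end{equation*}
As $\min(1,\tau x)\ge(\tau/t)\min(1,tx)$ for $0\le\tau\le t$, it follows that
\begin{equation*}
\eta\,\mathcal R\phi(t)\ge\frac{c_0}{4(k+1)!}\,t^kx^k\min(1,tx)\ .
\end{equation*}
Now put $x=g$, integrate over $E$, and compare with Eq.~\eqref{eq:RH}.
\end{proof}

\subsection{Characterization of the regularity}

A \emph{modulus} is a non-decreasing function $\rho\colon[0,+\infty[\to[0,+\infty[$ with $\rho(0+)=0$ and $\inf_{0<t\le1}\rho(t)/t>0$. A function $f$ on $V$ is \emph{of class $C^{k,\rho}$ near $u_0$} if, on some neighborhood of $u_0$, it is of class $C^k$ and
\begin{equation*}
\norm{d^kf(u)-d^kf(v)}\le C\rho(\norm{u-v})\ .
\end{equation*}
For $\rho(t)=t^\theta$ we write $C^{k,\theta}$. The next proposition is our main result. The criteria listed in the Introduction follow from it and Prop.~\ref{prop:tail}.

\begin{proposition}\label{prop:main}
Assume $(A_k)$. Let $V$ be a model space and $\rho$ a modulus. The following statements are equivalent.
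\begin{enumerate}
\item $\omega_k(t)=O(\rho(t))$ as $t\downarrow0$.
\item For every $p\in\mathcal P$, $K_p$ is of class $C^{k,\rho}$ near every point of $V$.
\item For every $p$ in some non-meagre subset of $\mathcal P$, there is a continuous polynomial $\Pi_p$ on $V$, of degree at most $k$, such that
\begin{equation*}
K_p(h)=\Pi_p(h)+O\big(\norm h^k\rho(\norm h)\big)\ ,\quad h\to0\ .
\end{equation*}
\end{enumerate}
If $V$ is stable under truncation, they are also equivalent to:
\begin{enumerate}
\item[4.] $K_1$ is of class $C^{k,\rho}$ near $0$.
\end{enumerate}
If $\mu$ is non-atomic and $V$ is rearrangement invariant, they are also equivalent to:
\begin{enumerate}
\item[5.] For some $p\in\mathcal P$, $K_p$ is of class $C^{k,\rho}$ near some point of $V$.
\end{enumerate}
The same equivalences hold with $\omega_k(0+)=0$ in Item~1, the class $C^k$ in Items~2, 4, 5, and the remainder $o(\norm h^k)$ in Item~3.
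\end{proposition}

\begin{proof}
We treat both versions together and call them the $O$-case and the $o$-case. Item~1 implies Item~2 by Prop.~\ref{prop:upper}. Item~2 implies Items~4 and~5. It also implies Item~3, by Taylor's formula and because $\mathcal P$ is a Baire space.

For the converse implications, call a non-decreasing function $r$ \emph{testable} if there is $N$ with the following property. For every sufficiently large $M$, every $M'>M$ and every $h\in B$, there is an $M$-test $(q,g,E)$ such that $t\mapsto K_q(tg)$ belongs to $\mathcal E(N,r)$ and
\begin{equation}\label{eq:dominates}
\int_{M<h\le M'}h^k\min(1,th)\,d\mu\le\int_Eg^k\min(1,tg)\,d\mu\ ,\quad t>0\ .
\end{equation}
Suppose that $r$ is testable and fix one such $M\ge M_0$. Apply Prop.~\ref{prop:test}, let $M'\to\infty$, repeat with $-h$, and add the contribution of $\{|h|\le M\}$. The result is
\begin{equation*}
\omega_k(t)\le2C_0r(t)+(2C_1+M^{k+1})\,t\ ,\quad0<t\le1/N\ .
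\end{equation*}
Recall that $C_0$ depends on $A$ and $k$ only. So Item~1 follows in the $O$-case if some multiple of $\rho$ is testable. It follows in the $o$-case if every constant $\varepsilon>0$ is testable.

\emph{Item 3 implies Item 1.} Let $\mathcal F(N,r)$ be the set of $p\in\Pbar$ such that $t\mapsto K_p(th)$ belongs to $\mathcal E(N,r)$ for all $h\in B$. It is closed by Prop.~\ref{prop:basic}.1. In the $O$-case, the sets $\mathcal F(N,N\rho)$, $N=1,2,\dots$, cover the non-meagre set of Item~3. In the $o$-case, so do the sets $\mathcal F(N,\varepsilon)$, for each fixed $\varepsilon$. Hence one of them, say $\mathcal F(N,r)$, contains a non-empty open subset of $\mathcal P$. By density it contains a neighborhood in $\Pbar$ of some $p_0$.

Given $h$, $M$ and $M'$, put
\begin{equation*}
g=h\ ,\qquad E=\{M<h\le M'\}\ ,\qquad q=\psi(y)\chi_E+\lambda\,p_0\,\chi_{\{|h|\le M\}}\ ,
\end{equation*}
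where $\lambda$ is chosen so that $\int q\,d\mu=1$. By Eq.~\eqref{eq:markov}, $\lambda\to1$ and $q\to p_0$ in $L^1(\mu)$ as $M\to\infty$, uniformly in $h\in B$ and $M'$. For large $M$ we thus have an $M$-test with $q\in\mathcal F(N,r)$, and Eq.~\eqref{eq:dominates} is an equality. So $r$ is testable.

\emph{Items 4 and 5 imply Item 1.} In Item~5 we may assume that the point is $0$, by Eq.~\eqref{eq:cocycle}. In Item~4 we put $p=1$. Let $c\ge1$ be an integer, which in Item~4 is at least the truncation constant.

Apply Taylor's formula to $K_{q_p(u)}(tg)=K_p(u+tg)-K_p(u)$. The derivatives of $K_p$ up to order $k$ are bounded near $0$. For $\norm g\le c$ and small $\norm u$ and $t$, the quantity $\norm{d^kK_p(u+tg)-d^kK_p(u)}$ is at most $Cc\rho(t)$ in the $O$-case, as one sees by dividing the segment into $c$ parts. In the $o$-case it is as small as we wish. So there are $N$ and $\delta>0$ such that
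\begin{equation}\label{eq:uniform}
\big(t\mapsto K_{q_p(u)}(tg)\big)\in\mathcal E(N,r)\ \text{ and }\ |K_p(u)|\le1\quad\text{if }\norm u\le\delta,\ \norm g\le c\ .
\end{equation}
Here $r$ is a multiple of $\rho$ in the $O$-case, and any prescribed constant $\varepsilon>0$ in the $o$-case.

Let $h\in B$ and $M'>M$. We define $g$, $E$, and a segment of points $u_v\in V$, $y-1\le v\le y+1$. In Item~4, put
\begin{equation*}
g=\min(h^+,M')\ ,\qquad E=\{h>M\}\ ,\qquad u_v=\frac vM\min(h^+,M)\ .
\end{equation*}
In Item~5, fix a set $S$ of positive measure on which $\log_Ap$ is bounded. For large $M$ we have $\mu\{h>M\}\le\mu(S)$ for all $h\in B$. Since $\mu$ is non-atomic, there is $g$ that vanishes outside $S$ and has the law of $h\chi_{\{M<h\le M'\}}$. Put
\begin{equation*}
E=\{g>0\}\ ,\qquad u_v=(v-\log_Ap)\chi_E\ ,
\end{equation*}
and note that $\norm{\chi_E}\le\norm g/M\le1/M$.

In both constructions $\norm g\le c$, Eq.~\eqref{eq:dominates} holds, and $\norm{u_v}\le C/M$ with $C$ independent of $h$, $M$, $M'$ and $v$. So Eq.~\eqref{eq:uniform} applies to $u_v$ when $M$ is large. On $E$ we have
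\begin{equation*}
\log_Aq_p(u_v)=v-K_p(u_v)\ .
\end{equation*}
The RHS is continuous in $v$, at most $y$ for $v=y-1$, and at least $y$ for $v=y+1$. For some $v$ it equals $y$, and then $(q_p(u_v),g,E)$ is an $M$-test. So $r$ is testable.
\end{proof}

At first order, convexity allows us to use a single density on any model space.

\begin{proposition}\label{prop:first}
Let $V$ be a model space and let $p\in\mathcal P$ have $\log p$ bounded. Then $K_p$ is Fr\'echet differentiable at $0\in V$ if, and only if, $B$ is uniformly integrable.
\end{proposition}

\begin{proof}
Sufficiency is contained in Prop.~\ref{prop:upper}. For necessity, put $D(b,x)=\psi(b+x)-\psi(b)-\psi'(b)x\ge0$. By strict convexity, $D(b,x)\ge c|x|$ for $|x|\ge1$, with $c>0$ uniform over the bounded range of $\log_Ap$.

By Prop.~\ref{prop:basic}.3, the derivative at $0$ can only be $h\mapsto\int h\widetilde p\,d\mu$. With $\kappa=K_p(th)$ we get, uniformly in $h\in B$,
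\begin{equation*}
\int D(\log_Ap,th-\kappa)\,d\mu=\left(\kappa-t\int h\widetilde p\,d\mu\right)\int A(p)\,d\mu=o(t)\ .
\end{equation*}
For small $t>0$ we have $|\kappa|\le1$, so the LHS is at least $\frac{ct}2\int_{|h|\ge2/t}|h|\,d\mu$.
\end{proof}

\section{Lebesgue and Gauss-Sobolev spaces}\label{sec:spaces}

We now return to the spaces used in \cite{newton16,newton19,MP}. The proof of Item~2 below adapts the classical test of superposition operators on indicator functions, see \cite[\S1.2]{AP}.

\begin{proposition}\label{prop:spaces}
\begin{enumerate}
\item Let $1<\alpha<\infty$ and $k=\lceil\alpha\rceil-1$, and assume $(A_k)$. There is a largest model space on which every $K_p$, $p\in\mathcal P$, is locally of class $C^{k,\alpha-k}$. It is $L^\alpha(\mu)$ if $\alpha$ is an integer, and $L^{\alpha,\infty}(\mu)$ otherwise.
\item Let $\mu$ be non-atomic and $1\le\alpha<\infty$. For no $p\in\mathcal P$, no $u\in L^\alpha(\mu)$ and no polynomial $\Pi$ on $L^\alpha(\mu)$ do we have $K_p(u+h)=\Pi(h)+o(\norm h_\alpha^\alpha)$.
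\item Let $\mu$ be the standard Gaussian measure on $\reals^n$, let $V=W^{1,2}(\mu)$, and assume $(A_2)$. Every $K_p$ is locally of class $C^{2,\rho_0}$, where $\rho_0(t)=1/\log(e+1/t)$. If $K_1$ is of class $C^{2,\rho}$ near $0$ for a modulus $\rho$, then $\rho_0(t)=O(\rho(t))$ as $t\downarrow0$.
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item Combine Props.~\ref{prop:tail} and~\ref{prop:main}.
\item By Eq.~\eqref{eq:cocycle} we may take $u=0$. Let $b$ be in the essential range of $w=\log_Ap$. Choose $E_m\subset\{|w-b|<1/m\}$ with $0<\mu(E_m)\to0$. For fixed $x\in\reals$, the numbers $\kappa_m=K_p(x\chi_{E_m})$ tend to $0$ and satisfy
\begin{equation*}
\int\big(\psi(w)-\psi(w-\kappa_m)\big)\,d\mu=\int_{E_m}\big(\psi(w+x-\kappa_m)-\psi(w-\kappa_m)\big)\,d\mu\ .
\end{equation*}
Hence $\kappa_m/\mu(E_m)\to(\psi(b+x)-\psi(b))/\int A(p)\,d\mu$. Since $\norm{x\chi_{E_m}}_\alpha^\alpha=|x|^\alpha\mu(E_m)$, the expansion would make this limit the pointwise limit of the polynomials $x\mapsto\Pi(x\chi_{E_m})/\mu(E_m)$. Their degrees are bounded, so $\psi$ would be a polynomial.
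\item The norm is given by $\norm h^2=\int(h^2+|\nabla h|^2)\,d\mu$, and $V$ is stable under truncation. By Prop.~\ref{prop:main}, it suffices to show that $\omega_2(t)$ has the exact order $1/\log(1/t)$.

The inequality of L.~Gross \cite{gross},
\begin{equation*}
\int h^2\log|h|\,d\mu\le\int|\nabla h|^2\,d\mu+\norm h_2^2\log\norm h_2\ ,
\end{equation*}
gives $\int h^2\log^+|h|\,d\mu\le2$ on $B$. Splitting the integral at $|h|=t^{-1/2}$, we find $\omega_2(t)\le\sqrt t+4/\log(1/t)$ for $0<t<1$.

For the lower bound, write $t=e^{-b^2/2}$ with $b>0$. The function $h(x)=(1+b^2)^{-1/2}\exp(bx_1-b^2)$ has norm $1$, and $th\ge1$ on $\{x_1\ge2b\}$. Therefore
\begin{equation*}
\omega_2(t)\ge\int_{x_1\ge2b}h^2\,d\mu=\frac1{2(1+b^2)}=\frac1{2+4\log(1/t)}\ .\qedhere
\end{equation*}
\end{enumerate}
\end{proof}

\begin{remark}
Under the assumptions of \cite{MP} alone, $K_p$ is of class $C^1$ on $L^\alpha(\mu)$ for every $\alpha>1$, and its gradient is locally Lipschitz on $L^2(\mu)$. If $\mu$ is non-atomic, $K_p$ is nowhere Fr\'echet differentiable on $L^1(\mu)$ and nowhere twice Fr\'echet differentiable on $L^2(\mu)$.
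\end{remark}

\section{One-dimensional models based on $\exp_A$}\label{sec:line}

It remains to see what the single operator $K_1$ says about a space that is not stable under truncation. We consider $V=\reals h$, that is, the model $t\mapsto\exp_A(th-K_1(th))$. In this section $(A_k)$ is assumed for every $k$. The \emph{moment index} of $h\in L^1(\mu)$ is $\sup\{\alpha\ge1:h\in L^\alpha(\mu)\}$.

\subsection{Resonances}

Put $G_\kappa(x)=\frac12(\psi(x-\kappa)+\psi(-x-\kappa))$, and let $R_{n,\kappa}$ be $G_\kappa$ minus its Taylor polynomial of degree $2n$ at $0$. This remainder and each of its $\kappa$-derivatives are bounded by a multiple of $\min(|x|^{2n+2},|x|^{\max(1,2n)})$. We can therefore define
\begin{equation*}
\Lambda(z,\kappa)=\int_0^\infty R_{n,\kappa}(x)\,x^{-1-z}\,dx\ ,\quad\max(1,2n)<\operatorname{Re}z<2n+2\ .
\end{equation*}
Splitting the integral at $1$ gives, for any $m\ge n$,
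\begin{equation}\label{eq:Lambda}
\Lambda(z,\kappa)=\int_0^1\frac{R_{m,\kappa}(x)}{x^{1+z}}\,dx+\int_1^\infty\frac{G_\kappa(x)}{x^{1+z}}\,dx+\sum_{i=0}^m\frac{\psi^{(2i)}(-\kappa)}{(2i)!\,(2i-z)}\ .
\end{equation}
So $\Lambda(z)=\Lambda(z,0)$ is a single meromorphic function on $\operatorname{Re}z>1$, whose only possible poles are simple poles at the even integers.

We call \emph{resonance} a real zero $\sigma>1$ of the holomorphic function $\sin(\pi z/2)\Lambda(z)$. By strict convexity, $\Lambda>0$ on $]1,2[$. Hence resonances are isolated and not smaller than $2$.

\begin{proposition}\label{prop:resonance}
Assume $(A_k)$ for every $k$.
\begin{enumerate}
\item Let $h\in L^1(\mu)$ have finite moment index $\sigma$. Suppose that $K_1(th)=P(t)+O(|t|^s)$ as $t\to0$, for a polynomial $P$ and some $s>\sigma$. Then $\sigma$ is a resonance.
\item The exponential of G.~Kaniadakis has no resonance.
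\item The exponential of N.J.~Newton has a resonance in $]4,6[$.
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item Put $\alpha=\max(1,\sigma-\frac12)$, so that $h\in L^\alpha(\mu)$. By decreasing $s$ we may assume $s\le\alpha+1$, and also $s<2$ if $\sigma<2$. We have $P(0)=0$ and $\int\psi(th-P(t))\,d\mu=1+O(|t|^s)$. For an integer $m\ge s$, Taylor's formula then gives
\begin{equation*}
\sum_{j=0}^m\frac{(-P(t))^j}{j!}\int\psi^{(j)}(th)\,d\mu=1+O(|t|^s)\ .
\end{equation*}
For $j\ge1$, $\psi^{(j)}(x)$ differs from its Taylor polynomial of degree $\lceil\alpha\rceil-1$ by at most $C|x|^\alpha$. Each term with $j\ge1$ is thus a polynomial plus $O(|t|^{\alpha+1})$. Consequently the term with $j=0$ is a polynomial plus $O(|t|^s)$. Taking its even part,
\begin{equation}\label{eq:Phi}
\Phi(t):=\int(G_0(th)-1)\,d\mu=Q(t^2)+O(|t|^s)\ ,
\end{equation}
where $Q$ is a polynomial and $Q(0)=0$.

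If $\sigma<2$, then $(G_0(1)-1)\,\mu\{|h|\ge1/t\}\le\Phi(t)=O(t^s)$ as $t\downarrow0$. This contradicts $s>\sigma$. So $\sigma\ge2$, and Fubini's theorem gives
\begin{equation*}
\int_0^\infty\Phi(t)\,t^{-1-z}\,dt=\Lambda(z)\int|h|^z\,d\mu\ ,\quad1<\operatorname{Re}z<2\ .
\end{equation*}
By Eq.~\eqref{eq:Phi} and the bound $0\le\Phi(t)\le C|t|$, the LHS multiplied by $\sin(\pi z/2)$ extends holomorphically to $1<\operatorname{Re}z<s$.

If $\sigma$ were not a resonance, then $\int|h|^z\,d\mu$, and hence $\int_{|h|>1}|h|^z\,d\mu$, would extend holomorphically from $1<\operatorname{Re}z<\sigma$ to a neighborhood of $\sigma$. Landau's theorem excludes this: the Laplace transform of a positive measure on a half-line is singular at the real point of its line of convergence \cite[Ch.~II, \S5]{widder}.

\item Here $G_0(x)=\sqrt{1+x^2}$. For $1<z<2$, integration by parts gives
\begin{equation*}
\Lambda(z)=\frac1z\int_0^\infty\frac{x^{1-z}}{\sqrt{1+x^2}}\,dx=\frac{\Gamma(1-\frac z2)\,\Gamma(\frac{z-1}2)}{2z\sqrt\pi}\ .
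\end{equation*}
Hence $\sin(\pi z/2)\Lambda(z)=\sqrt\pi\,\Gamma(\frac{z-1}2)/(2z\,\Gamma(\frac z2))$, which is positive for $z>1$.

\item From $\psi'=\psi/(1+\psi)$ we get $\psi^{(n)}=\psi\,\pi_n(\psi)/(1+\psi)^{2n-1}$, where $\pi_1=1$ and $\pi_{n+1}=(1+x)(x\pi_n)'-(2n-1)x\pi_n$. This gives $\pi_2=1$, $\pi_3=1-2x$, and
\begin{gather*}
\pi_4=1-8x+6x^2\ ,\qquad\pi_5=1-22x+58x^2-24x^3\ ,\\
\pi_6=1-52x+328x^2-444x^3+120x^4\ .
\end{gather*}
So $\psi^{(4)}(0)=-1/128$ and $\psi^{(6)}(0)=-47/2048$. By Eq.~\eqref{eq:Lambda}, $\Lambda(4+)=+\infty$ and $\Lambda(6-)=-\infty$. Hence $\Lambda$ has a zero in between. \qedhere
\end{enumerate}
\end{proof}

\begin{remark}
For the exponential of G.~Kaniadakis, Props.~\ref{prop:upper} and~\ref{prop:resonance} show that $t\mapsto K_1(th)$ is of class $C^\infty$ exactly when all the moments of $h$ are finite.
\end{remark}

\begin{remark}
Let $\mu$ be the standard Gaussian measure and $V=W^{m,\alpha}(\mu)$, with any order $m$ and $1\le\alpha<\infty$. For every $\sigma>\alpha$, this space contains $\exp(x_1^2/(2\sigma))$, whose moment index is $\sigma$. As resonances are isolated, $K_1$ has no polynomial expansion at $0$ with remainder $O(\norm h^s)$, $s>\alpha$. In the Gaussian case, the order $\lfloor\alpha\rfloor$ of \cite{newton19} is therefore the best possible for every $m$.
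\end{remark}

\subsection{Smooth normalization with infinite moments}

The exception allowed by Prop.~\ref{prop:resonance}.1 does occur, and the gain of regularity can be infinite. At a resonance, a Pareto tail produces no singularity of leading order. The normalization creates singularities of higher order, which we remove one at a time, in the manner of Borel's lemma on asymptotic series.

\begin{proposition}\label{prop:example}
Assume $(A_k)$ for every $k$, and let $\mu$ be non-atomic. Let $\sigma$ be a resonance that is not an even integer. There is a random variable $h$ such that $\mu\{|h|>x\}\sim x^{-\sigma}$ as $x\to\infty$, and $t\mapsto K_1(th)$ is of class $C^\infty$ on $\reals$.
\end{proposition}

\begin{proof}
Note that $\sigma>2$. For a function $f$ on $[1,+\infty[$ with $\int_1^\infty x|f|\,dx<\infty$, put
\begin{equation*}
J_f(t,\kappa)=\int_1^\infty G_\kappa(tx)f(x)\,dx\ .
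\end{equation*}
If $h$ is symmetric and $|h|$ has density $f$, then $J_f(t,\kappa)=\int\psi(th-\kappa)\,d\mu$. Whenever $\int f\,dx=1$, we have
\begin{equation}\label{eq:dkappa}
\partial_\kappa J_f(t,\kappa)\to-\psi'(0)<0\quad\text{as }(t,\kappa)\to(0,0)\ .
\end{equation}

\emph{Step 1: the singular part.} For $n\ge1$ and $2n<s<2n+2$,
\begin{equation*}
\int_1^\infty\frac{G_\kappa(tx)}{x^{1+s}}\,dx=|t|^s\Lambda(s,\kappa)+\sum_{i=0}^n\frac{\psi^{(2i)}(-\kappa)\,t^{2i}}{(2i)!\,(s-2i)}-\int_0^1\frac{R_{n,\kappa}(tx)}{x^{1+s}}\,dx\ .
\end{equation*}
The last two terms are even in $t$ and smooth in $(t,\kappa,s)$, because every derivative of $R_{n,\kappa}(tx)$ in $(t,\kappa)$ is $O(x^{2n+2})$ on $[0,1]$, locally uniformly.

Let $L$ be a polynomial and $2n<\gamma<2n+2$. Let $g$ be bounded and equal to $x^{-1-\gamma}L(\log x)$ for large $x$. Applying $L(-\partial_s)$ to the identity above, we get
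\begin{equation}\label{eq:singular}
J_g(t,\kappa)=S(t,\kappa)+L(-\partial_s)\big[|t|^s\Lambda(s,\kappa)\big]_{s=\gamma}\ ,
\end{equation}
where $S$ is smooth on $\reals^2$ and even in $t$.

Suppose in addition that $\int x^{2i}g\,dx=0$ for $0\le i\le n$. Then $J_g(t,\kappa)=\int R_{n,\kappa}(tx)g(x)\,dx=O(|t|^{\gamma'})$ for $2n<\gamma'<\gamma$. Hence $S=o(t^{2n})$. As $S$ is smooth and even, $S=O(t^{2n+2})$, locally uniformly in $\kappa$.

\emph{Step 2: successive corrections.} Let $\gamma_1<\gamma_2<\cdots$ be the numbers $2j$ and $\sigma+2j$, $j\ge1$. Put $f_0(x)=\sigma x^{-1-\sigma}$ and $P_0=0$. We construct even polynomials $P_m$ with $P_m(0)=0$, and functions $f_m=f_{m-1}+g_m$, as follows. If $\gamma_m$ is an even integer, $g_m=0$. Otherwise $g_m$ has the form considered in Step~1 with $\gamma=\gamma_m$, and
\begin{equation}\label{eq:corrections}
|g_m(x)|\le2^{-m}x^{-\gamma_m}\ ,\qquad\int_1^\infty x^{2i}g_m\,dx=0\quad(0\le2i<\gamma_m)\ .
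\end{equation}
Writing $D_m(t)=J_{f_m}(t,P_m(t))-1$, we require that $D_m(t)=o(t^{\gamma_m})$ as $t\downarrow0$, for $m\ge1$.

Suppose the construction is done up to $m-1$. By Eq.~\eqref{eq:singular}, $D_{m-1}$ has an asymptotic expansion whose terms are multiples of $t^{2j}$, and products of $t^{\sigma+2j}$ with polynomials in $\log t$. The terms with $j=0$ are absent, because $\int f_{m-1}\,dx=1$ and $\Lambda(\sigma)=0$. By the inductive requirement, with $\gamma=\gamma_m$,
\begin{equation*}
D_{m-1}(t)=t^\gamma Q(\log t)+o(t^\gamma)
\end{equation*}
for some polynomial $Q$.

If $\gamma$ is an even integer, then $Q$ is a constant. We put $P_m(t)=P_{m-1}(t)+Qt^\gamma/\psi'(0)$, and Eq.~\eqref{eq:dkappa} gives $D_m=o(t^\gamma)$.

Otherwise we put $P_m=P_{m-1}$. Let $d\ge0$ be the order of vanishing of $\Lambda$ at $\gamma$, which is finite. For $l\ge d$, the function $t^{-\gamma}\partial_s^l[t^s\Lambda(s)]_{s=\gamma}$ is a polynomial in $\log t$ of degree exactly $l-d$. So there is a real polynomial $L$ with
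\begin{equation*}
L(-\partial_s)\big[t^s\Lambda(s)\big]_{s=\gamma}=-t^\gamma Q(\log t)\ .
\end{equation*}
Given $T>1$, let $g_m$ be $0$ on $[1,T[$, $b(x/T)$ on $[T,2T]$, and $x^{-1-\gamma}L(\log x)$ beyond $2T$. Here $b$ is the even polynomial of degree less than $\gamma$ determined by the moment conditions in Eq.~\eqref{eq:corrections}, namely
\begin{equation*}
\int_1^2\xi^{2i}b(\xi)\,d\xi=-T^{-2i-1}\int_{2T}^\infty x^{2i-1-\gamma}L(\log x)\,dx\ ,\quad0\le2i<\gamma\ .
\end{equation*}
The matrix of this system is an invertible Gram matrix independent of $T$. The coefficients of $b$ are thus $O(T^{-1-\gamma}(\log T)^{l})$ for some $l$, and the bound in Eq.~\eqref{eq:corrections} holds once $T$ is large. Since $P_m(t)=O(t^2)$, Step~1 gives $J_{g_m}(t,P_m(t))=-t^\gamma Q(\log t)+o(t^\gamma)$. Again $D_m=o(t^\gamma)$.

\emph{Step 3: the limit.} Let $f=f_0+\sum_mg_m$. By Eq.~\eqref{eq:corrections}, $|f-f_0|\le x^{-\sigma-2}$ and $\int f\,dx=1$. So $f$ is a probability density, and $f\sim f_0$ at infinity. Since $\mu$ is non-atomic, there is a symmetric $h$ such that $|h|$ has density $f$. It has the required tail. The function $K(t)=K_1(th)$ is even and continuous, and solves $J_f(t,K(t))=1$.

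Let $\ell\ge2$ be an even integer and choose $m$ with $\gamma_m>\ell+1$. Then $|f-f_m|\le x^{-\gamma_m}$, so $\int x^\ell|f-f_m|\,dx<\infty$. By dominated convergence, the even moments of $f-f_m$ up to order $\ell$ vanish. Therefore $J_{f-f_m}$ is of class $C^\ell$ on $\reals^2$ and is $O(t^\ell)$ uniformly in $\kappa$. We draw two consequences.

First, $J_f(t,P_m(t))=1+O(t^\ell)$. By Eq.~\eqref{eq:dkappa},
\begin{equation}\label{eq:peano}
K(t)-P_m(t)=O(t^\ell)\ .
\end{equation}

Second, as $\ell$ is arbitrary, Eq.~\eqref{eq:singular} shows that $J_f$ is smooth for $t\ne0$, and that its partial derivatives of order $n$ are $O(|t|^{-n})$ near $(0,0)$. We also have $\partial_\kappa J_f<0$ everywhere. By the implicit function theorem, $K$ is smooth for $t\ne0$. Implicit differentiation and Eq.~\eqref{eq:dkappa} give $K^{(n)}(t)=O(|t|^{-e_n})$ as $t\to0$, for some exponents $e_n\ge1$.

\emph{Step 4: smoothness at $0$.} Fix $n\ge1$, put $e=e_{n+1}+1$, and take $\ell>ne$ in Eq.~\eqref{eq:peano}. Let $\phi=K-P_m$. For small $t>0$, put $\delta=t^e$ and $I=[t,t+n\delta]\subset[t,2t]$. The $n$-th difference quotient of $\phi$ at $t$ with step $\delta$ is a value of $\phi^{(n)}$ on $I$. Hence
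\begin{equation*}
|\phi^{(n)}(t)|\le2^n\delta^{-n}\sup_I|\phi|+n\delta\sup_I|\phi^{(n+1)}|=O(t^{\ell-ne})+O(t)\ .
\end{equation*}
As $\phi$ is even, $\phi^{(n)}(t)\to0$ from both sides. So every derivative of $K$ has a finite limit at $0$, and $K$ is of class $C^\infty$.
\end{proof}

\begin{remark}
For the exponential of N.J.~Newton, take $\sigma\in\ ]4,6[$ from Prop.~\ref{prop:resonance}.3 and $V=\reals h$. Then $K_1$ is of class $C^\infty$ on $V$, while $\omega_6(t)=+\infty$ for $t>0$. Thus Item~4 of Prop.~\ref{prop:main} does not imply Item~1 on a general model space, and ``non-meagre'' in Item~3 cannot be replaced by ``non-empty''.
\end{remark}

\section{Final remarks}

Under $(A_k)$, the regularity of order $k$ shared by all the normalization operators on a model space is determined by the tail modulus $\omega_k$. In particular it does not depend on the deformation. Since the divergence of \cite{MP} satisfies $D_A(p\Vert q_p(u))=K_p(u)-\int u\widetilde p\,d\mu$, the same criteria describe its regularity in the second argument.

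The deformation matters again when one looks at a single density and a single direction, as the contrast between the exponentials of G.~Kaniadakis and N.J.~Newton shows. Prop.~\ref{prop:example} does not cover resonances at even integers, which occur when an even derivative of $\exp_A$ vanishes at $0$. We have not decided whether the same phenomenon takes place there.

\end{document}
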